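# A Nearly Linear-Size Linear Program for the Mixture of Multinomial Logit and Independent Demand Models with Bounded-Precision Data

Claude

*Autonomous unpublished manuscript*

Cao, Rusmevichientong and Topaloglu showed that, under a mixture of multinomial logit and independent demand models with $n$ products, assortment optimization and the choice-based linear program for network revenue management reduce to linear programs of size $\Theta(n^2)$. We make the dependence on $n$ nearly linear for data of bounded precision. Suppose that the preference weights can be scaled to integers no larger than $U$ and that the scaled independent demand probabilities are at least $1/U$. We give a linear program of size $O(n\log^3 n\,\log^4(nU))$ whose constraints do not involve the revenues and describe the achievable sales vectors exactly. It yields optimal assortments, as well as optimal primal solutions and bid prices for the choice-based linear program. Every exact formulation needs $\Omega(n\log n)$ inequalities, so this size is optimal up to a factor polylogarithmic in $nU$. We also show that formulations describing the sales of the two customer segments separately need $\Omega(n^2)$ inequalities in the worst case, even with polynomially bounded weights.

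Keywords: Assortment optimization, multinomial logit, network revenue management, extended formulation.

## 1. Introduction

Choice-based revenue management models have one decision variable for every assortment. They become manageable when the sales that a firm can achieve by randomizing over assortments admit a short linear description. Under the multinomial logit model, and also under the independent demand model, such a description has size linear in the number of products $n$.

Cao et al. (2023) study the mixture of these two models. Their main result, Theorem 3.2 in the March 2020 manuscript, solves the assortment problem through a linear program (LP). Their Theorems 6.1 and 7.2 carry this LP over to network revenue management. The LP has a variable for each pair of products, so mixing two models of linear size produces one of quadratic size. We show that nearly all of this growth can be avoided when the data have bounded precision.

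**Main Contributions:** We give a smaller exact LP and lower bounds that delimit further improvement.

*Assortment Optimization.* Assume that the preference weights, including that of the no-purchase option, are integers no larger than $U$, and that the scaled independent demand probabilities are at least $1/U$. We describe the achievable sales vectors exactly by an LP of size $O(n\log^3 n\,\log^4(nU))$. For any revenues, the support of any optimal sales vector is an optimal assortment (Theorem 5.2). The size is $O(n\log^7 n)$ when $U$ is polynomial in $n$, and it remains $o(n^2)$ when $\log U\le n^{1/5}$. The improvement is asymptotic, and we make no claim about running times on instances of moderate size.

The earlier LP enforces one concave upper bound per product, using $n$ variables for each. Our LP allows some bounds of this kind to fail. It ensures only that, within a group of products, the total violation is a small fraction of the total slack (Proposition 4.3). We show that this weaker guarantee implies every facet inequality for the sales.

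*Network Revenue Management.* Under the same assumptions, adding the capacity constraints gives an LP equivalent to the choice-based LP (Theorem 6.1). For arbitrary positive real parameters, we obtain a $(1-\epsilon)$-approximate formulation. Its size is $n$ times a polylogarithm of $n$, $1/\epsilon$ and the range of the weights (Corollary 6.2).

*Lower Bounds.* Every exact formulation has at least $\log_2 n!$ inequalities (Theorem 7.1). On an instance with polynomially bounded weights, any formulation that enforces the bounds product by product has at least $n^2/8-1$ inequalities (Theorem 7.2). Thus, no rewriting of the earlier constraints that keeps these bounds can achieve our size.

**Related Literature:** The choice-based LP is due to Gallego et al. (2004) and Liu and van Ryzin (2008). Topaloglu (2013), Gallego et al. (2015) and Feldman and Topaloglu (2017) give compact formulations under the multinomial logit, general attraction and Markov chain models. We borrow from this line of work the decomposition of a sales vector into nested assortments.

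The closest work is Cao et al. (2023), whose variables we take as our starting point. El Housni et al. (2024) use the same pairwise variables for covering constraints, and Barré et al. (2023) give a compact LP for visibility constraints. Chen et al. (2024) derive convex hull results that link offer decisions to multinomial logit choice probabilities, and use them within a separation algorithm. We know of no earlier exact formulation of subquadratic size for the mixture model.

Our construction uses the sorting network formulation of the permutahedron by Goemans (2015), as generalized by Kaibel and Pashkovich (2011). Hojny and Roy (2024) apply one such network to each weight class of a knapsack with few distinct weights. In our setting, all products may have different parameters, so the polytope need not have any symmetry. We also use the disjunctive construction of Balas (1998). The lower bounds build on the face counting argument of Goemans (2015) and the factorization argument of Yannakakis (1991).

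**Organization:** Section 2 states the problem, and Section 3 finds the facets of the sales polytope. Section 4 develops the main building block, which Section 5 uses to obtain the LP. Section 6 treats network revenue management, Section 7 proves the lower bounds, and Section 8 concludes.

## 2. Problem Formulation

Let $N=\{1,\ldots,n\}$ index the products, with $n\ge2$. Product $i$ has preference weight $v_i>0$, and the no-purchase option has weight $v_0>0$. Write $V(S)=\sum_{i\in S}v_i$ and $W(S)=v_0+V(S)$.

Let $\eta_i=\lambda\theta_i>0$, where $\lambda$ is the relative size of the independent demand segment and $\theta_i$ is the probability that one of its customers wants product $i$. Under assortment $S$, the scaled purchase probability of product $i$ is
$$\phi_i(S)=\mathbf 1(i\in S)\left(\frac{v_i}{W(S)}+\eta_i\right).$$
Given revenues $r\in\mathbb R^n$ of any sign, the assortment problem is
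$$\max_{S\subseteq N}\ \sum_{i\in N}r_i\,\phi_i(S).\tag{Mixture}$$

The *sales polytope* is $\mathcal Q=\mathrm{conv}\{\phi(S):S\subseteq N\}$. A *formulation* of a set is a system of linear equations and inequalities, possibly with additional variables, whose solutions project onto that set. Its *size* is its total number of variables, constraints and nonzero coefficients.

Multiplying all weights by a constant leaves $\phi$ unchanged. Our exact formulation uses the following assumption, which holds for some $U$ after such a scaling whenever the weights are rational.

**Assumption 2.1 (Precision)** *For an integer $U\ge2$, we have $v_0,v_1,\ldots,v_n\in\{1,\ldots,U\}$ and $\eta_i\ge1/U$ for all $i\in N$.*

We work with variables $(x_0,x,p)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$. Letting $\mathbf 1_S$ be the incidence vector of $S$, define
$$\chi(S)=(1,\ \mathbf 1_S,\ W(S)\,\mathbf 1_S).$$
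At the point $(x_0,x,p)=\chi(S)/W(S)$, we have $v_0x_0+\sum_jv_jx_j=1$ and $\phi_i(S)=v_ix_i+\eta_ip_i$.

In this notation, Cao et al. (2023) set $p_i=v_0x_i+\sum_jv_jy_{ij}$ with $y_{ij}\le\min\{x_i,x_j\}$. Their $n^2$ variables therefore enforce
$$p_i\le v_0x_i+\sum_{j\in N}v_j\min\{x_i,x_j\}\qquad\forall\,i\in N.\tag{Pairwise}$$

## 3. Facets of the Sales Polytope

In this section, we associate a facet of $\mathcal Q$ with each ordering of the products. Assumption 2.1 is not needed here.

Fix an ordering and index the products accordingly. Let $S_k=\{1,\ldots,k\}$, $W_k=W(S_k)$, $W_0=v_0$ and $\gamma_k=v_k/\eta_k$. Starting from $D_0=1$, define
$$\rho_1=\frac{W_1}{\gamma_1+W_1},\qquad \rho_k=\frac{D_{k-1}\,v_k}{\gamma_k+W_k}\quad(k\ge2),\qquad D_k=D_{k-1}-\rho_k\quad(k\ge1).$$
Then $1=D_0>D_1>\cdots>D_n>0$. For $k\ge2$, we have $D_kW_k-D_{k-1}W_{k-1}=D_{k-1}v_k-\rho_kW_k=\rho_k\gamma_k>0$. Hence
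$$\rho_k\ge\frac{D_{k-1}\,v_k}{\gamma_k+W_k}\quad\forall\,k\in N,\qquad\qquad D_1W_1\le\cdots\le D_nW_n.\tag{1}$$
The inequality associated with the ordering is
$$\sum_{i\in N}\frac{\rho_i}{\eta_i}\,s_i\le1.\tag{Facet}$$
The next lemma expresses its slack through the linear functions
$$d_i=W_i\,x_i+\sum_{j>i}v_jx_j-p_i .$$

**Lemma 3.1 (Slack Identity)** *For any $(x_0,x,p)$, let $s_i=v_ix_i+\eta_ip_i$. Then*
$$v_0x_0+\sum_{i\in N}v_ix_i-\sum_{i\in N}\frac{\rho_i}{\eta_i}\,s_i\;=\;v_0(x_0-x_1)+\sum_{i\in N}\rho_i\,d_i .$$

*Proof:* The coefficients of $x_0$ and of each $p_k$ agree on the two sides. The coefficient of $x_k$ is $v_k-\rho_k\gamma_k$ on the left and $\rho_kW_k+v_k(1-D_{k-1})-v_0\mathbf 1(k=1)$ on the right. These are equal by the definition of $\rho_k$. ∎

**Lemma 3.2 (Facets and Decomposition)** *The polytope $\mathcal Q$ consists of the vectors $s\ge0$ that satisfy the* Facet *inequality for every ordering. These $n!$ inequalities define distinct facets. Moreover, in $O(n^2)$ operations, we can write any $s\in\mathcal Q$ as a convex combination of the vectors $\phi(S)$ for at most $n+1$ nested assortments, with positive weight on $\{i:s_i>0\}$.*

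*Proof:* At the point $\chi(S)$, we have $d_i=V(S_i\setminus S)$ if $i\in S$ and $d_i=V(S\setminus S_i)$ otherwise. By Lemma 3.1, $\phi(S)$ therefore satisfies the Facet inequality, with equality exactly when $S\in\{S_1,\ldots,S_n\}$. The vectors $\phi(S_1),\ldots,\phi(S_n)$ are linearly independent and $\phi(\varnothing)=0$. Thus, the inequality defines a facet, and this facet determines the ordering.

Conversely, let $s\ge0$ satisfy all Facet inequalities, and set $s'=s$. While $s'\ne0$, let $S$ be the support of $s'$, set $w(S)=\min_{i\in S}s'_i/\phi_i(S)$, and subtract $w(S)\phi(S)$ from $s'$. The support shrinks at every step, so after at most $n$ steps we have $s=\sum_Sw(S)\phi(S)$.

The sets used are nested, so they are nonempty initial segments of some ordering. For this ordering, the left side of the Facet inequality at $s$ equals $\sum_Sw(S)$, which is therefore at most one. We place the remaining weight on $\varnothing$. ∎

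The Pairwise inequalities imply that $d_i\ge0$ for every product and every ordering. By Lemma 3.1, it is enough to have $x_1\le x_0$ and $\sum_i\rho_id_i\ge0$. The next two sections exploit this difference.

## 4. Pooling the Pairwise Constraints

In this section, we consider a set $A\subseteq N$ and an integer $1\le K\le n$. We relax the relation $u_i=k\,x_i$ between indicators $\{x_i:i\in A\}$ and a count $k\in\{0,\ldots,K\}$. The count is encoded by $Y_j=\mathbf 1(k\ge j)$ for $j=1,\ldots,K$. Imposing $u_i\le\sum_j\min\{x_i,Y_j\}$ directly for every $i$ takes $|A|K$ variables, so we impose a pooled version.

Write $y\preceq Z$ if $Z$ has nonincreasing entries and $y$ is a convex combination of permutations of $Z$. In this case, every symmetric concave function is at least as large at $y$ as at $Z$. For $y\in\mathbb R^a$ and $Y\in\mathbb R^K$, let
$$H(y,Y)=\sum_{i=1}^a\sum_{j=1}^K\min\{y_i,Y_j\}.$$

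**Lemma 4.1 (Sorting)** *(a) The cone $\{(y,Z)\in\mathbb R^a\times\mathbb R^a:y\preceq Z\}$ has a formulation of size $O(a\log(2a))$.*

*(b) The cone $\{(y,Y,q):Y_1\ge\cdots\ge Y_K,\ q\le H(y,Y)\}$ has a formulation of size $O((a+K)\log(a+K))$.*

Part (a) is the construction of Goemans (2015) and Kaibel and Pashkovich (2011). Appendix A proves both parts.

Part (b) controls only the sum $\sum_iu_i$. To obtain information about individual products, we apply it after conditioning on a short window of binary digits of the count.

Fix $\epsilon\in(0,1]$. Let $h=\lceil\log_2(K+1)\rceil$, and let $C$ be the smallest power of two with $C\ge8h/\epsilon$. The *label* of an integer $k$ at *scale* $\sigma$ is
$$\ell_\sigma(k)=\lfloor k/2^\sigma\rfloor\bmod C .$$
Below, $\sigma$ ranges over $\{0,\ldots,h-1\}$, $\ell$ over $\{0,\ldots,C-1\}$ and $i$ over $A$. The variable $z_k$ represents the mass on count $k$. The variable $y_i^{\sigma\ell}$ represents the mass on offering product $i$ while the count has label $\ell$ at scale $\sigma$.

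Let $\mathcal K(A,K,\epsilon)$ be the projection onto $(x,u,Y)\in\mathbb R^A\times\mathbb R^A\times\mathbb R^K$ of the following system, in which $z_0,\ldots,z_K\ge0$:

$$Y_j=\sum_{k=j}^Kz_k\quad(1\le j\le K),\qquad Y_j^{\sigma\ell}=\sum_{k=j}^K\mathbf 1(\ell_\sigma(k)=\ell)\,z_k\quad(0\le j\le K+1),\tag{2a}$$

$$0\le y_i^{\sigma\ell}\le Y_0^{\sigma\ell},\tag{2b}$$

$$y_i^{\sigma,2\ell}+y_i^{\sigma,2\ell+1}=y_i^{\sigma+1,\ell}+y_i^{\sigma+1,\ell+C/2}\qquad(\sigma\le h-2,\ \ell<C/2),\tag{2c}$$

$$x_i=\sum_\ell y_i^{0,\ell},\qquad u_i=\sum_\sigma2^\sigma\sum_{\ell\text{ odd}}y_i^{\sigma\ell},\tag{2d}$$

$$\sum_{i\in A}u_i\le\sum_\ell H\big(y^{\sigma\ell},(Y_1^{\sigma\ell},\ldots,Y_K^{\sigma\ell})\big)\qquad\forall\,\sigma.\tag{2e}$$

We write the sums in (2a) recursively in $j$, and we represent each term on the right of (2e) through Lemma 4.1(b). There are $hC=O(h^2/\epsilon)$ pairs $(\sigma,\ell)$, so the system has size
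$$O\big(\epsilon^{-1}(|A|+K)\log^3n\big).\tag{3}$$

The analysis rests on the following expansion, which is proved in Appendix B.

**Lemma 4.2 (Signed Expansion)** *Fix $t\in\{0,\ldots,2^h-1\}$ and let $\delta_\sigma(\ell)=(\ell-\ell_\sigma(t))\bmod C$. There are functions $g_0,\ldots,g_{h-1}$ on the labels, with $|g_\sigma|\le2^{\sigma+1}$, such that*
$$t-k=\sum_\sigma g_\sigma(\ell_\sigma(k))\qquad\forall\,k\in\{0,\ldots,2^h-1\}.$$
*Furthermore, $g_\sigma(\ell)<0$ only if $1\le\delta_\sigma(\ell)\le C/2$, and $g_\sigma(\ell)>0$ only if $C/2\le\delta_\sigma(\ell)\le C-1$.*

We can now state the pooled guarantee. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

**Proposition 4.3 (Pooling)** *(a) For all $S\subseteq A$ and $k\in\{0,\ldots,K\}$, the cone $\mathcal K(A,K,\epsilon)$ contains $(\mathbf 1_S,\ k\mathbf 1_S,\ \mathbf 1_{\{1,\ldots,k\}})$.*

*(b) For $(x,u,Y)\in\mathcal K(A,K,\epsilon)$, let $e_i=\sum_{j=1}^K\min\{x_i,Y_j\}-u_i$. Then $u\ge0$ and*
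$$\sum_{i\in A}e_i^-\le\epsilon\sum_{i\in A}e_i .$$

*Proof:* For (a), let $z$ be the unit vector at $k$ and set $y_i^{\sigma\ell}=\mathbf 1(i\in S,\ \ell=\ell_\sigma(k))$. Constraints (2a)–(2d) hold, and both sides of (2e) equal $k|S|$.

For (b), $u\ge0$ follows from (2b) and (2d). We prove the inequality in four steps.

First, we express $e_i$ through a signed measure. View $y_i^{\sigma\ell}$ as the flow on an arc from node $(\sigma,\ \ell\bmod (C/2))$ to node $(\sigma+1,\lfloor\ell/2\rfloor)$. Then (2c) is flow conservation, so the flow decomposes into paths from layer $0$ to layer $h$. Consecutive labels on a path agree on their overlapping binary digits, so they are the labels of a single integer $k\ge0$. By (2b) and $K<2^h$, the last label is $0$ or $1$, so we may take $k<2^h$.

Hence there is a nonnegative measure $\mu_i$ on $\{0,\ldots,2^h-1\}$ that gives mass $y_i^{\sigma\ell}$ to each set $\{k:\ell_\sigma(k)=\ell\}$. By (2d), we have $x_i=\sum_k\mu_i(k)$ and $u_i=\sum_kk\,\mu_i(k)$.

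Let $t_i=|\{j\in\{1,\ldots,K\}:Y_j>x_i\}|$ and $\nu_i(k)=\mu_i(k)-\mathbf 1(k>t_i)\,z_k$, where $z_k=0$ for $k>K$. Since $Y$ is nonincreasing,
$$e_i=t_ix_i+\sum_{j>t_i}Y_j-u_i=\sum_k(t_i-k)\,\nu_i(k).\tag{4}$$
The mass of $\nu_i$ on label $\ell$ at scale $\sigma$ is $\nu_i^{\sigma\ell}=y_i^{\sigma\ell}-Y^{\sigma\ell}_{t_i+1}$.

Second, we use (2e). Define the nonnegative quantities
$$\Delta_i^{\sigma\ell}=\sum_{j=1}^{t_i}\big(y_i^{\sigma\ell}-Y_j^{\sigma\ell}\big)^++\sum_{j=t_i+1}^K\big(Y_j^{\sigma\ell}-y_i^{\sigma\ell}\big)^+ .$$
Then
$$\sum_{j=1}^K\min\{y_i^{\sigma\ell},Y_j^{\sigma\ell}\}=t_i\,y_i^{\sigma\ell}+\sum_{j>t_i}Y_j^{\sigma\ell}-\Delta_i^{\sigma\ell}.$$
Summing over $i$ and $\ell$ and using (4), the right side of (2e) equals $\sum_i(e_i+u_i)-\sum_{i,\ell}\Delta_i^{\sigma\ell}$. Therefore
$$\sum_{i,\ell}\Delta_i^{\sigma\ell}\le\sum_ie_i\qquad\forall\,\sigma.\tag{5}$$

Third, fix $i$ and apply Lemma 4.2 with $t=t_i$. Fix $\sigma$ and $\ell$, and let $L=(C/2-1)2^\sigma$. We claim that
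$$g_\sigma(\ell)\,\nu_i^{\sigma\ell}<0\quad\Longrightarrow\quad\Delta_i^{\sigma\ell}\ge L\,|\nu_i^{\sigma\ell}|.\tag{6}$$

*Case 1:* Suppose that $g_\sigma(\ell)<0<\nu_i^{\sigma\ell}$. Then $1\le\delta_\sigma(\ell)\le C/2$, so no integer in $[t-L,t]$ has label $\ell$ at scale $\sigma$. Since $Y_0^{\sigma\ell}\ge y_i^{\sigma\ell}>Y_{t+1}^{\sigma\ell}$, some integer in $[0,t]$ has this label, so $t>L$. Each of the indices $j=t-L+1,\ldots,t$ satisfies $Y_j^{\sigma\ell}=Y_{t+1}^{\sigma\ell}$ and contributes $\nu_i^{\sigma\ell}$ to $\Delta_i^{\sigma\ell}$.

*Case 2:* Suppose that $\nu_i^{\sigma\ell}<0<g_\sigma(\ell)$. Then $\delta_\sigma(\ell)\ge C/2$, so no integer in $[t,t+L]$ has label $\ell$ at scale $\sigma$. Since $Y_{t+1}^{\sigma\ell}>y_i^{\sigma\ell}\ge0$, some integer in $[t+1,K]$ has this label, so $t+L<K$. Each of the indices $j=t+1,\ldots,t+L$ satisfies $Y_j^{\sigma\ell}=Y_{t+1}^{\sigma\ell}$ and contributes $|\nu_i^{\sigma\ell}|$ to $\Delta_i^{\sigma\ell}$. This proves (6).

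Fourth, since $|g_\sigma|\le2^{\sigma+1}$ and $L\ge C\,2^\sigma/4$, relations (4) and (6) give
$$e_i=\sum_{\sigma,\ell}g_\sigma(\ell)\,\nu_i^{\sigma\ell}\ \ge\ -\frac8C\sum_{\sigma,\ell}\Delta_i^{\sigma\ell}.$$
Summing the resulting bounds on $e_i^-$ and applying (5) at each of the $h$ scales yields $\sum_ie_i^-\le(8h/C)\sum_ie_i$. The result follows because $8h/C\le\epsilon$ and, by (5), $\sum_ie_i\ge0$. ∎

For $K=0$, we define $\mathcal K(A,0,\epsilon)$ by the single condition $u=0$. The proposition then holds trivially.

## 5. Assortment Optimization

In this section, we assemble the LP under Assumption 2.1. Pooling is useful when the multipliers $\rho_i$ are comparable within a group of products. These multipliers depend on the ordering, whereas the groups must be chosen in advance. We resolve this difficulty by classifying assortments according to the magnitude of $W(S)$ and choosing separate groups for each magnitude.

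Let $J=\lfloor\log_2U\rfloor+1$ and $\epsilon=1/(32J)$. For $\beta=0,\ldots,J-1$, let $N_\beta$ be the set of products whose weight has a one in binary position $\beta$. Then
$$V(S)=\sum_\beta2^\beta\,|S\cap N_\beta|.$$
Let $\mathsf{Grid}$ consist of the numbers $v_0,2v_0,4v_0,\ldots$ that do not exceed $W(N)$. For fixed $\omega\in\mathsf{Grid}$, define
$$K_\beta=\min\big\{|N_\beta|,\ \lfloor2\omega/2^\beta\rfloor\big\},\qquad b_i=\frac{v_i}{\gamma_i+\omega}.$$

Partition $N$ into *groups* according to the value of $\lfloor\log_2b_i\rfloor$. Since $1/b_i=1/\eta_i+\omega/v_i$ lies in $[1/U,(n+2)U]$, there are $O(\log(nU))$ groups. Using subscripts for restrictions of vectors, let $\mathcal C_\omega$ be the projection onto $(x_0,x,p)$ of the system

$$0\le x_i\le x_0,\qquad p_i\le2\omega\,x_i\qquad\forall\,i\in N,\tag{7a}$$

$$\xi=v_0x_0+\sum_{j\in N}v_jx_j,\qquad\xi-p_i\ge\omega\,(x_0-x_i)\qquad\forall\,i\in N,\tag{7b}$$

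$$p_i=v_0x_i+\sum_\beta2^\beta u_i^\beta\qquad\forall\,i\in N,\tag{7c}$$

$$x_{N_\beta}\preceq(Y_1^\beta,\ldots,Y^\beta_{K_\beta},0,\ldots,0)\qquad\forall\,\beta,\tag{7d}$$

$$(x_A,u_A^\beta,Y^\beta)\in\mathcal K(A,K_\beta,\epsilon)\qquad\forall\,\beta\text{ and all groups }A.\tag{7e}$$

Our LP is
$$\max\Bigg\{\sum_{i\in N}r_is_i\ :\ \begin{array}{l}(x_0^\omega,x^\omega,p^\omega)\in\mathcal C_\omega\quad\forall\,\omega\in\mathsf{Grid},\\[2pt] \sum_\omega\big(v_0x_0^\omega+\sum_jv_jx_j^\omega\big)=1,\\[2pt] s_i=\sum_\omega\big(v_ix_i^\omega+\eta_ip_i^\omega\big)\quad\forall\,i\in N\end{array}\Bigg\}.\tag{Sales LP}$$

The next lemma gives the two properties of the cones $\mathcal C_\omega$ that make this LP exact.

**Lemma 5.1 (Properties of the Cones)** *(a) If $\omega\le W(S)<2\omega$, then $\chi(S)\in\mathcal C_\omega$.*

*(b) For every ordering of the products, every point of $\mathcal C_\omega$ satisfies $\sum_i\rho_id_i\ge0$.*

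*Proof:* For (a), let $k_\beta=|S\cap N_\beta|$. Since $2^\beta k_\beta\le V(S)<2\omega$, we have $k_\beta\le K_\beta$. Set $u^\beta=k_\beta\mathbf 1_S$ and $Y^\beta=\mathbf 1_{\{1,\ldots,k_\beta\}}$. Then (7a) and (7b) follow from the bounds on $W(S)$, (7c) and (7d) hold by construction, and (7e) follows from Proposition 4.3(a).

For (b), index the products by the given ordering, take a solution of (7), and define
$$e_i^\beta=\sum_{j=1}^{K_\beta}\min\{x_i,Y_j^\beta\}-u_i^\beta,\qquad e_i=\sum_\beta2^\beta e_i^\beta .$$
By (7d) and $x_i\ge0$, we have $\sum_j\min\{x_i,Y_j^\beta\}\le\sum_{j\in N_\beta}\min\{x_i,x_j\}$. Together with (7c), this gives
$$e_i\le v_0x_i+\sum_{j\in N}v_j\min\{x_i,x_j\}-p_i\le d_i.\tag{8}$$
Since $u_i^\beta\ge0$ and $2^\beta K_\beta\le2\omega$, we also have
$$e_i\le2J\omega\,x_i.\tag{9}$$

Let $m\in\{0,\ldots,n\}$ be the largest index with $W_m\le4\omega$. We construct numbers $a_i$ such that
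$$\sum_{i\in N}\rho_id_i\ge\sum_{i\in N}a_ie_i\qquad\text{and}\qquad\frac{D_mb_i}{4J}\le a_i\le4D_mb_i.\tag{10}$$
For $i\le m$, relation (1) gives $\rho_i\ge D_mb_i/4$, because $D_{i-1}\ge D_m$ and $W_i\le4\omega$. We consider three kinds of products.

*Case 1:* Suppose that $i\le m$ and $W_{i-1}\le\omega$. By (7a) and (7b),
$$d_i=\xi-p_i-\sum_{j=0}^{i-1}v_j(x_j-x_i)\ge(\omega-W_{i-1})(x_0-x_i)\ge0 .$$
Set $a_i=D_mb_i/4$. Using (8), we get $\rho_id_i\ge a_id_i\ge a_ie_i$.

*Case 2:* Suppose that $i\le m$ and $W_{i-1}>\omega$. Then $i\ge2$, since $W_0=v_0\le\omega$. By (1), we have $D_{i-1}\le D_mW_m/W_{i-1}\le4D_m$, so
$$\rho_i=\frac{D_{i-1}v_i}{\gamma_i+W_i}\le4D_mb_i .$$
Set $a_i=\rho_i$. By (8), we get $\rho_id_i\ge a_ie_i$.

*Case 3:* We treat the products $i>m$ together. By (7a), we have $d_i\ge(W_i-2\omega)x_i+\sum_{j>i}v_jx_j$. Collecting the coefficients of each $x_i$ gives
$$\sum_{i>m}\rho_id_i\ge\sum_{i>m}\Big[\rho_i(W_i-2\omega)+v_i(D_m-D_{i-1})\Big]x_i .$$
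Let $\alpha_i=(W_i-2\omega)/(\gamma_i+W_i)$. Since $W_i>4\omega$, we have
$$1\ge\alpha_i\ge\frac{2\omega}{\gamma_i+4\omega}\ge\frac{\omega}{2(\gamma_i+\omega)}.$$
By (1) and $D_m\ge D_{i-1}$, the term in brackets is at least
$$v_i\,(\alpha_iD_{i-1}+D_m-D_{i-1})\ \ge\ v_i\,\alpha_iD_m\ \ge\ \tfrac12\,\omega D_mb_i .$$
Set $a_i=D_mb_i/(4J)$. By (9), we get $\sum_{i>m}\rho_id_i\ge\sum_{i>m}a_ie_i$. The three cases establish (10).

Within a group $A$, the numbers $b_i$ differ by a factor of at most two. By (10), the smallest and largest values $\underline a$ and $\overline a$ of $a_i$ on $A$ satisfy $\overline a\le32J\,\underline a=\underline a/\epsilon$. For each $\beta$, Proposition 4.3(b) now gives
$$\sum_{i\in A}a_ie_i^\beta\ \ge\ \underline a\sum_{i\in A}(e_i^\beta)^+-\overline a\sum_{i\in A}(e_i^\beta)^-\ \ge\ \underline a\,\Big(\sum_{i\in A}e_i^\beta-\frac1\epsilon\sum_{i\in A}(e_i^\beta)^-\Big)\ \ge\ 0 .$$
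Multiplying by $2^\beta$ and summing over all $\beta$ and all groups yields $\sum_ia_ie_i\ge0$. The claim follows from (10). ∎

We now state the main result.

**Theorem 5.2 (Nearly Linear LP Formulation)** *Under Assumption 2.1, the constraints of the* Sales LP *are a formulation of $\mathcal Q$ of size*
$$O\big(n\log^3n\,\log^4(nU)\big).$$
*For any $r\in\mathbb R^n$, the* Sales LP *and the* Mixture *problem have the same optimal value. If $s^*$ is the sales vector of any optimal solution to the* Sales LP*, then $\{i\in N:s_i^*>0\}$ is an optimal assortment.*

*Proof:* Given $S\subseteq N$, choose $\omega\in\mathsf{Grid}$ with $\omega\le W(S)<2\omega$. Use the point $\chi(S)/W(S)$ in $\mathcal C_\omega$ and the origin in the other cones. By Lemma 5.1(a), this solution is feasible, and it has $s=\phi(S)$. By convexity, every point of $\mathcal Q$ is attained.

Conversely, consider a feasible solution. We have $s\ge0$, because $x\ge0$ and $u^\beta\ge0$ in each cone. Fix an ordering, apply Lemma 3.1 for each $\omega$, and sum. The left sides add up to $1-\sum_i(\rho_i/\eta_i)s_i$. Each right side is nonnegative by (7a) and Lemma 5.1(b). Thus, $s$ satisfies every Facet inequality, and $s\in\mathcal Q$ by Lemma 3.2.

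The size is dominated by (7e). For fixed $\omega$ and $\beta$, the sum of $|A|+K_\beta$ over the groups is $O(n\log(nU))$. By (3), the corresponding constraints have total size $O(Jn\log^3n\,\log(nU))$. There are $J=O(\log U)$ values of $\beta$ and $O(\log(nU))$ values of $\omega$, which gives the bound.

The optimal values agree because the Sales LP maximizes $r^\top s$ over $\mathcal Q$. In the decomposition of $s^*$ from Lemma 3.2, every assortment with positive weight must attain this value, and the support of $s^*$ is one of them. ∎

Apart from the revenues and the numbers $\eta_i$, all coefficients of the Sales LP are integers with $O(\log(nU))$ bits. Using the simpler sorting networks of Batcher (1968) in Lemma 4.1 multiplies the size by $O(\log n)$.

## 6. Network Revenue Management

In this section, we use the fact that the constraints of the Sales LP do not depend on the revenues. There are $T$ periods and a set $M$ of resources. Resource $q$ has capacity $c_q\ge0$, and a sale of product $i$ uses $a_{qi}$ units of it. With $w(S)$ denoting the probability of offering $S$, the standard approximation is
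$$\max_{w\ge0}\Big\{T\sum_{S}\sum_{i}r_i\phi_i(S)\,w(S)\ :\ T\sum_S\sum_ia_{qi}\phi_i(S)\,w(S)\le c_q\ \ \forall\,q\in M,\quad\sum_Sw(S)=1\Big\}.\tag{Choice-Based LP}$$
Representing $\mathcal Q$ through Theorem 5.2, we compare it with
$$\max\Big\{T\sum_ir_is_i\ :\ T\sum_ia_{qi}s_i\le c_q\ \ \forall\,q\in M,\quad s\in\mathcal Q\Big\}.\tag{Network LP}$$

**Theorem 6.1 (Equivalence and Recovery)** *Under Assumption 2.1, the* Network LP *consists of $|M|$ capacity constraints and a system of size $O(n\log^3n\,\log^4(nU))$. It has the same optimal value and the same optimal capacity multipliers as the* Choice-Based LP*. From any of its optimal solutions, we can compute in $O(n^2)$ operations an optimal solution to the* Choice-Based LP *that uses at most $n+1$ nested assortments.*

*Proof:* The map $w\mapsto\sum_Sw(S)\phi(S)$ sends the probability distributions onto $\mathcal Q$ and preserves revenue and capacity consumption. Hence the optimal values agree, and Lemma 3.2 converts an optimal $s$ into an optimal $w$.

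Relaxing the capacity constraints with multipliers $\pi\ge0$ gives, for both programs, the dual function
$$\sum_qc_q\pi_q+T\max_{s\in\mathcal Q}\sum_i\Big(r_i-\sum_qa_{qi}\pi_q\Big)s_i .$$
In each program, the optimal capacity multipliers are the minimizers of this function. ∎

The comparison of dual functions follows Cao et al. (2023). Their recovery formula is stated for a basic optimal solution with the largest value of $x_0$, whereas the procedure above accepts any optimal solution. Without Assumption 2.1, rounding gives an approximate formulation.

**Corollary 6.2 (Real Parameters)** *Let the weights and the numbers $\eta_i$ be arbitrary positive reals, and let $R=\max_{0\le i,j\le n}v_i/v_j$. For every $\epsilon\in(0,1)$, there is a polytope $\mathcal Q'$ with $(1-\epsilon)\mathcal Q\subseteq\mathcal Q'\subseteq\mathcal Q$ that has a formulation of size $O(n\log^3n\,\log^4(nR/\epsilon))$.*

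*Proof:* Let $\delta=\epsilon/5$ and $v_{\min}=\min_{0\le i\le n}v_i$. Define
$$\hat v_i=\Big\lceil\frac{v_i}{\delta\,v_{\min}}\Big\rceil,\qquad\hat\eta_i=\eta_i+\frac{\delta}{(n+1)R}.$$
These parameters satisfy Assumption 2.1 with $U=\lceil(n+1)R/\delta\rceil$.

Rounding changes $v_i/W(S)$ by a factor between $1/(1+\delta)$ and $1+\delta$. Moreover, $v_i/W(S)\ge1/((n+1)R)$. Hence $\phi(S)/(1+\delta)\le\hat\phi(S)\le(1+2\delta)\phi(S)$ for all $S$.

By Lemma 3.2, both sales polytopes are closed under decreasing coordinates within $\mathbb R^n_+$. Since $(1+\delta)(1+2\delta)\le1+\epsilon$, the polytope $\mathcal Q'=\hat{\mathcal Q}/(1+2\delta)$ has the required properties. ∎

## 7. Lower Bounds

In this section, we first show that the size in Theorem 5.2 is optimal up to a factor polylogarithmic in $nU$.

**Theorem 7.1 (Size of Any Formulation)** *For all positive parameters, every formulation of $\mathcal Q$ has at least $\log_2n!=\Omega(n\log n)$ inequalities.*

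*Proof:* By Lemma 3.2, $\mathcal Q$ has at least $n!$ facets. Their preimages are distinct faces of the polyhedron defined by the formulation. A polyhedron defined by equations and $f$ inequalities has at most $2^f$ nonempty faces. ∎

Next, we show that giving up the Pairwise inequalities is necessary. Call a linear system in $(x_0,x,p)$ and additional variables *separated* if it implies the Pairwise inequalities and its projection contains $\chi(S)/W(S)$ for every $S$.

The LP of Cao et al. (2023) is separated. So is every formulation of $\mathrm{conv}\{\chi(S)/W(S):S\subseteq N\}$, which records the sales $v_ix_i$ and $\eta_ip_i$ of the two segments individually. Indeed, the Pairwise inequalities hold at these points and define a convex set.

**Theorem 7.2 (Size of Separated Systems)** *Let $n=2m$ with $m\ge2$. Set $v_0=\cdots=v_m=1$ and $v_{m+1}=\cdots=v_{2m}=m^5$. Then every separated system has at least $n^2/8-1$ inequalities.*

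*Proof:* Let $B=m^5$. For $i,k\in\{1,\ldots,m\}$, the Pairwise inequality for product $i$ implies
$$(2+kB)\,x_i+\sum_{1\le j\le m,\ j\ne i}x_j+B\sum_{j=k+1}^mx_{m+j}-p_i\ \ge\ 0.\tag{11}$$
Form an $m^2\times m^2$ matrix $G$ as follows. Its entry in row $(i,k)$ and column $(i',k')$ is $1/B$ times the left side of (11) at $\chi(S)$, where $S=\{i'\}\cup\{m+1,\ldots,m+k'-1\}$. Direct evaluation gives
$$G_{(i,k),(i',k')}=\begin{cases}(k-k'+1)^+&\text{if }i=i',\\ 1/B+(k'-k-1)^+&\text{if }i\ne i'.\end{cases}$$

The diagonal entries equal one, and all entries are at most $m$. Consider distinct indices $a=(i,k)$ and $b=(i',k')$ with $k\le k'$. If $i=i'$, then $G_{ab}=0$. Otherwise, $G_{ba}=1/B$. In both cases, $G_{ab}G_{ba}\le m^{-4}$.

Suppose that a separated system has $f$ inequalities. By Farkas' lemma, on its feasible region the left side of (11) is a nonnegative combination of the $f$ slacks and the constant one. Evaluating at feasible lifts of the points $\chi(S)/W(S)$ and rescaling the columns, we write $G$ as a sum of $f+1$ nonnegative matrices of rank at most one.

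For any such summand $F$ and $a\ne b$, we have $F_{aa}F_{bb}=F_{ab}F_{ba}\le m^{-4}$. Thus, at most one diagonal entry of $F$ exceeds $m^{-2}$, and that entry is at most one. The trace of $F$ is therefore at most two. Since $G$ has trace $m^2$, we get $m^2\le2(f+1)$. ∎

For the same weights and any $\eta_i\ge m^{-5}$, Theorem 5.2 describes the total sales with size $O(n\log^7n)$.

## 8. Conclusions

For integer weights up to $U$ and scaled independent demand probabilities of at least $1/U$, we described the sales polytope of the mixture model exactly with size $n$ times a polylogarithm of $nU$. The saving comes from describing total sales without accounting exactly for each segment.

We do not determine whether an exact subquadratic formulation exists for weights of unlimited precision. There is also room to reduce the logarithmic factors, which would be needed for the construction to compete with the pairwise LP in computations.

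## Appendix A: Proof of Lemma 4.1

(a) By Ajtai et al. (1983), there is a fixed sequence of $O(a\log(2a))$ comparators that sorts every vector in $\mathbb R^a$ into nonincreasing order. Replace each comparator, with inputs $(f,g)$ and outputs $(f',g')$, by the constraints
$$f'+g'=f+g,\qquad f'\ge f,\qquad f'\ge g.$$
Let $y$ be the input of the network and $Z$ its output, and require $Z_1\ge\cdots\ge Z_a$.

The constraints make $(f,g)$ a convex combination of $(f',g')$ and $(g',f')$. Working backward through the network shows that $y\preceq Z$. Conversely, for fixed nonincreasing $Z$, the feasible inputs form a convex set. This set contains every permutation of $Z$, as we see by running the network. It therefore contains every $y\preceq Z$.

(b) For a vector $X$ of any length, let
$$\Gamma(X)=\sum_{i,j}\min\{X_i,X_j\},\qquad\Lambda(X)=\sum_j(2j-1)X_j .$$
The function $\Gamma$ is symmetric and concave, and it equals the linear function $\Lambda$ on nonincreasing vectors. As in the usual rank-sum identity, the concatenation $(Z,Y)$ satisfies
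$$\Gamma(Z,Y)=\Gamma(Z)+\Gamma(Y)+2H(Z,Y).$$
Consider the system
$$Y_1\ge\cdots\ge Y_K,\qquad y\preceq Z,\qquad(Z,Y)\preceq X,\qquad2q\le\Lambda(X)-\Lambda(Z)-\Lambda(Y).$$
By (a), it has the stated size.

Any solution has $\Lambda(X)=\Gamma(X)\le\Gamma(Z,Y)$, so $q\le H(Z,Y)$. Since $H(\cdot,Y)$ is symmetric and concave, we also have $H(Z,Y)\le H(y,Y)$. Conversely, if $Y$ is nonincreasing and $q\le H(y,Y)$, then we obtain a solution by taking $Z$ and $X$ to be the sorted versions of $y$ and $(Z,Y)$. ∎

## Appendix B: Proof of Lemma 4.2

A *$\sigma$-block* is a set of integers of the form $\{j2^\sigma,\ldots,(j+1)2^\sigma-1\}$ with $j\in\mathbb Z$. All of its members have the same label at scale $\sigma$. We select a representative in each block and write $P_\sigma(k)$ for the representative of the $\sigma$-block containing $k$. Thus, $P_0(k)=k$.

Each $(\sigma+1)$-block consists of a lower and an upper $\sigma$-block. Let $\ell$ be the label of the lower one at scale $\sigma$. The $(\sigma+1)$-block inherits the representative of its lower half if $\delta_\sigma(\ell)<C/2$, and that of its upper half otherwise. Define
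$$G_\sigma(k)=P_{\sigma+1}(k)-P_\sigma(k).$$
Both representatives lie in the same $(\sigma+1)$-block, so $|G_\sigma|\le2^{\sigma+1}$.

First, we show that $G_\sigma(k)$ depends only on $\ell_\sigma(k)$. We claim that $P_\sigma(k)-k$ has period $C2^\sigma$, which is clear for $\sigma=0$. Since $C$ is even, translation by $C2^\sigma$ maps $(\sigma+1)$-blocks to $(\sigma+1)$-blocks, and it preserves the labels at scale $\sigma$. If the claim holds for $\sigma$, then $P_{\sigma+1}(k)-k$ also has period $C2^\sigma$, and hence period $C2^{\sigma+1}$. It follows that $G_\sigma$ has period $C2^\sigma$. It is also constant on $\sigma$-blocks, so we may write $G_\sigma(k)=g_\sigma(\ell_\sigma(k))$.

Second, we verify the expansion. In the $(\sigma+1)$-block containing $t$, the lower half has $\delta_\sigma=0$ if it contains $t$, and $\delta_\sigma=C-1$ otherwise. The rule therefore always selects the half containing $t$. Thus, $P_h(k)=t$ for $0\le k<2^h$, and telescoping gives $\sum_\sigma G_\sigma(k)=t-k$.

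Finally, we check the signs. The function $G_\sigma$ vanishes on every selected half. If the lower half is selected, then $G_\sigma<0$ on the upper half, whose label satisfies $1\le\delta_\sigma\le C/2$. If the upper half is selected, then $G_\sigma>0$ on the lower half, whose label satisfies $C/2\le\delta_\sigma\le C-1$. ∎
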